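# One Looped Layer Is Enough: A Short Proof of the Circuit Characterization of Padded Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete, Merrill, Cotterell, and Sabharwal (2026) characterize logspace-uniform transformers with polynomial padding and $\Theta(\log^d N)$ loops. Given $\Omega(\log N)$ bits per position, these models recognize exactly uniform $\mathsf{AC}^d$ at constant precision and uniform $\mathsf{TC}^d$ at logarithmic or polynomial precision, with either softmax or average hard attention. Their proof treats the regimes separately and builds on two earlier characterizations. We give a direct proof of the whole theorem. Every lower bound comes from the same layer, which has one attention head and two ReLU units. Padding positions stand for wires, and each pass through the layer advances the computation by one level of the circuit. Nothing has to be erased, so layer normalization only needs to preserve signs. The upper bounds follow from standard arithmetic and two short arguments about saturating sums. No earlier result about transformers is used.

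## 1 Introduction

Transformer expressivity is usually measured against boolean circuits. For *padded* transformers, whose input is extended with blank symbols (Pfau et al., 2024), the comparison can be made exact. Svete et al. (2026) show that once each position has enough bits to hold an address, only precision and depth determine the resulting class (Table 1).

| Precision | Width (at most polynomial) | Constant depth | $\Theta(\log^d N)$ loops, $d\ge1$ |
|---|---|---|---|
| constant | $\Omega(\log N)$ | $\mathsf L$-uniform $\mathsf{AC}^0$ | $\mathsf{FO}$-uniform $\mathsf{AC}^d$ |
| logarithmic or polynomial | constant or growing | $\mathsf L$-uniform $\mathsf{TC}^0$ | $\mathsf{FO}$-uniform $\mathsf{TC}^d$ |

*Table 1: The characterization of $\mathsf L$-uniform padded transformers by Svete et al. (2026), valid for both attention types. Lemma 3.1 supplies all four lower bounds.*

The existing proof reaches these cells by different routes. At constant depth it builds on London and Kanade (2025), who store a circuit in the positional encodings and spend two layers per circuit level, one for wire positions and one for gate positions. An error analysis of unit-length encodings then reduces the width to a constant. The looped $\mathsf{TC}^d$ bound imports the characterization of Merrill and Sabharwal (2025) and transfers it to softmax by a second error analysis. The looped $\mathsf{AC}^d$ bound constructs transformers that compose reductions, decide graph connectivity, and parse and evaluate serialized circuits.

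Our starting point is London and Kanade's idea of storing the circuit in the positional encodings, and theirs is the closest earlier construction. Li et al. (2026) follow the same wire-and-gate pattern for other encodings, at constant depth and logarithmic precision. Xu and Sato (2026) simulate circuits directly with looped transformers, but non-uniformly and at polynomial width. We obtain all of Table 1 from three simplifications.

1. **One layer for all regimes.** Each wire position evaluates the gate it leaves, so gate positions are unnecessary. Addresses are written in a base determined by the precision, which covers every width. All attention scores are exact, and softmax and hard attention produce identical weights.
2. **Nothing is erased.** A position needs to be correct after only one pass. This lets us include residual connections and layer normalization without any cleanup mechanism.
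3. **Direct upper bounds.** Saturating summation is a max–min formula in prefix sums. At constant precision it is also a fixed row of one-bit cells.

## 2 Preliminaries

We use the model of Svete et al. (2026). Appendix A gives further conventions and states the four external facts we use. Inputs are strings $w\in\{0,1\}^N$, and $\log N$ means $\log_2(N+2)$.

**Fixed-point arithmetic.** At **precision** $b$, put $\delta=2^{-b}$, $B=2^b-\delta$, and $\mathbb F=\delta\mathbb Z\cap[-B,B]$. We write $[z]$ for the element of $\mathbb F$ nearest to $z$, with ties broken away from zero. Rounding is odd and monotone, and it follows every scalar operation. Sums are taken from left to right, so they **saturate**: $\operatorname{sum}(z_1,\dots,z_m)=s_m$, where

$$s_0=0,\qquad s_j=\max\bigl(-B,\min(B,\,s_{j-1}+z_j)\bigr).$$

**Transformers.** Position $n$ holds a vector $h_n\in\mathbb F^D$, where $D$ is the **width**. Initially $h_n$ is a symbol embedding plus a positional encoding (PE). A layer performs two updates at all positions in parallel:

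$$h_n\leftarrow h_n+\nu\bigl(\operatorname{sum}_{n'}[\alpha_{nn'}W_Vh_{n'}]\bigr),\qquad h_n\leftarrow h_n+\nu(f(h_n)).$$

Here $f$ is a constant-depth ReLU network and $\nu$ is layer normalization. The weights are

$$\alpha_{nn'}=\bigl[e_{nn'}/\operatorname{sum}_{n''}e_{nn''}\bigr],$$

where the numerators depend on the scores $s_{nn'}=\langle W_Qh_n,W_Kh_{n'}\rangle$. In a softmax attention transformer (**SMAT**) with temperature $\tau$, $e_{nn'}=[\exp[s_{nn'}/\tau]]$. In an average hard attention transformer (**AHAT**), $e_{nn'}$ is $1$ if $n'$ maximizes the score and $0$ otherwise. Acceptance is read from the last position.

**Looping, padding, and uniformity.** A looped padded transformer appends polynomially many blanks to $w$ and repeats a block of layers $r(N)$ times. A family of such models is **$\mathsf L$-uniform** if logspace machines produce its description from $1^N$ and the PE of position $n$ from $(1^N,n)$.

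We write $\mathsf{LPT}^d_{b,D}$ for the languages recognized by $\mathsf L$-uniform families with $r=\Theta(\log^dN)$, precision $\Theta(b)$, and width $\Theta(D)$. The subscripts $\mathtt c,\mathtt l,\mathtt p$ mean constant, logarithmic, and polynomial. The **volume** is $bD$.

**Circuits.** $\mathsf{AC}^d$ circuits have polynomial size, depth $O(\log^dN)$, and AND, OR, and NOT gates with unbounded fan-in. $\mathsf{TC}^d$ circuits also have threshold gates.

One type of gate suffices for both. A **counting gate** with integer threshold $\theta\ge1$ outputs $1$ exactly when fewer than $\theta$ of its inputs are $1$. Threshold $1$ gives NOR, which expresses NOT, OR, and AND in depth at most two. A threshold gate is a negated counting gate. These substitutions can be made in logspace. We may therefore assume that an $\mathsf L$-uniform circuit consists of counting gates, with all thresholds equal to $1$ for $\mathsf{AC}^d$ and polynomially bounded for $\mathsf{TC}^d$.

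## 3 A Single Looped Layer Evaluates a Circuit

**Intuition: Wires attend to wires.** A counting gate tests whether $\theta-\sum_i z_i$ is positive. Give its input wires sign $-1$, and add $\theta$ wires of sign $+1$ from the constant $1$. The gate now tests the sign of a sum, and averaging preserves that sign. A position representing a wire $u\to v$ can therefore find its own value by attending uniformly to the wires that enter $u$.

We lay out one copy of the wires for each time step. During pass $t$, copy $t$ reads copy $t-1$ and becomes correct. Later copies read only zeros and stay zero. Earlier copies may fill with meaningless values, but the copies still to be computed never read them.

**Lemma 3.1.** *Let $\{C_N\}$ be an $\mathsf L$-uniform polynomial-size family of circuits of counting gates, with thresholds at most $\theta(N)\le\operatorname{poly}(N)$. Let $r(N)>\operatorname{depth}(C_N)$ be logspace-computable and polynomially bounded. There is a constant $K$ such that, for all logspace-computable and polynomially bounded $b,D$ satisfying*

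$$b\ge6,\qquad D\ge12,\qquad bD\ge K\log N,\qquad 2^b>\theta, \tag{1}$$

*an $\mathsf L$-uniform padded transformer of precision $b$ and width $D$ computes $C_N$ by looping one layer $r$ times. The same parameters work as an AHAT and as an SMAT with temperature $1$.*

The proofs of this lemma and of those in the next two sections are in Appendix C.

## 4 A Fixed-point Layer Is a Constant-depth Circuit

For the converse we replace each operation of the transformer by a circuit, as in earlier upper bounds (Merrill and Sabharwal, 2023; Li et al., 2024; Chiang, 2025). Long sums need care. Saturating addition is not associative, so ordinary iterated addition does not compute them. The following lemma goes back to Li et al. (2024), who use automata theory for its second part. We prove both parts directly.

**Lemma 4.1.** *The saturating sum of polynomially many elements of $\mathbb F$ is computable in $\mathsf L$-uniform $\mathsf{TC}^0$ if $b\le\operatorname{poly}(N)$, and in $\mathsf L$-uniform $\mathsf{AC}^0$ if $b=O(1)$.*

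Each layer thus costs constant depth.

**Lemma 4.2.** *Suppose an $\mathsf L$-uniform transformer family has at most polynomial padding, width, and precision, and applies $T(N)\le\operatorname{poly}(N)$ layers in total. Then its language has $\mathsf L$-uniform polynomial-size threshold circuits of depth $O(T)$. At constant precision, AND, OR, and NOT gates suffice.*

## 5 The Two Bounds Meet at Every Depth

Both simulations concern $\mathsf L$-uniform circuits. The passage to $\mathsf{FO}$-uniformity is a fact about circuits alone, due to Merrill and Sabharwal (2025). We include its proof as well.

**Lemma 5.1.** *For $d\ge1$, $\mathsf L$-uniform $\mathsf{AC}^d$ equals $\mathsf{FO}$-uniform $\mathsf{AC}^d$, and likewise for $\mathsf{TC}^d$.*

We can now prove the constant-depth and looped theorems of Svete et al. (2026, §§4–5) together.

**Theorem 5.2.** *Let $d\ge0$ be an integer and let $D$ be logspace-computable and polynomially bounded. For both SMATs and AHATs,*

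$$\mathsf{LPT}^d_{\mathtt c,D}=\mathsf L\text{-uniform }\mathsf{AC}^d\quad\text{if }D=\Omega(\log N),$$

$$\mathsf{LPT}^d_{\mathtt l,D}=\mathsf{LPT}^d_{\mathtt p,D}=\mathsf L\text{-uniform }\mathsf{TC}^d.$$

*For $d\ge1$, the right-hand sides equal their $\mathsf{FO}$-uniform versions.*

*Proof.* Lemma 4.2 gives the inclusions from left to right. For the reverse inclusions, apply Lemma 3.1 with width $\max(D,12)$ and a loop count $r=\Theta(\log^dN)$ exceeding the circuit depth. For $\mathsf{AC}^d$ we have $\theta=1$ and $D=\Omega(\log N)$, so a large enough constant $b$ satisfies (1). For $\mathsf{TC}^d$ we have $\theta\le\operatorname{poly}(N)$, so every $b$ above a large enough multiple of $\log N$ satisfies (1). Lemma 5.1 gives the last claim. ∎

## 6 Discussion

**Volume and precision.** Condition (1) separates the roles of the two resources. Volume stores addresses, and for that purpose width and precision are interchangeable. Precision alone must accommodate the thresholds. Fan-in does not appear, which explains why constant precision handles unbounded AND and OR gates.

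**The role of positional encodings.** We use the freedom, granted by the definition of $\mathsf L$-uniformity, to choose any logspace-computable PEs. The proof therefore does not recover Merrill and Sabharwal's (2025) separate theorem on fully uniform transformers.

**Attention type.** Theorem 5.2 shows that SMATs and AHATs recognize the same languages in these regimes. Svete et al. (2026) also convert a given AHAT into an SMAT layer by layer. We neither need nor reprove that auxiliary result.

## 7 Conclusion

The characterization of padded transformers follows from one simulation in each direction. One pass through a fixed layer evaluates one level of a circuit, and a constant number of circuit levels evaluate one layer. The number of repetitions determines $d$, and the precision determines whether large thresholds are available.

## A Preliminaries

### A.1 Conventions

Layer normalization is $\nu(h)=(h-\mu)/\sqrt{\sigma^2+\varepsilon}$, evaluated in $\mathbb F$. Here $\mu$ and $\sigma^2$ are the mean and variance of the coordinates of $h$, and $\varepsilon\ge\delta$ is a stabilizer. The output layer tests the sign of an affine function or of a constant-depth ReLU network. The description of a model includes its precision, width, padding length, loop count, temperature, and stabilizer.

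The attention denominator is a fixed-point sum for both attention types, so it never exceeds $B$. The constant-precision constructions of Svete et al. (2026) rely on this same convention, through their lemma on detecting a symbol.

The lower bound holds with or without a causal mask, for any logspace-computable stabilizer in $[\delta,1]$, and also without normalization. The upper bound allows any stabilizer and either mask. It also allows the optional features of Svete et al.: several looped blocks, normalization of parts of a vector, and internal precision $\Theta(b)$.

A circuit family is $\mathsf L$-uniform if a logspace machine prints $C_N$ from $1^N$. It is $\mathsf{FO}$-uniform if its gate types and wires are first-order definable from the gate indices using $\le,+,\times$. Its depth is the largest number of gates on a path.

### A.2 External Facts

- **(F1)** The sum and product of a list of binary integers, and the integer quotient and comparison of two integers, are computable in uniform $\mathsf{TC}^0$, and hence in logspace (Hesse et al., 2002). Pairwise comparisons then give maxima and minima of lists.
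- **(F2)** The roots of a rational polynomial of fixed degree can be approximated within $2^{-m}$ in uniform $\mathsf{TC}^0$, with $m$ given in unary (Jeřábek, 2012).
- **(F3)** If the rationals $z\ne0$ and $y$ have numerators and denominators of at most $m$ bits, and $|z|\le m$, then $|e^z-y|\ge2^{-O(m^2)}$ (Nesterenko and Waldschmidt, 1996, Thm. 1 in degree one).
- **(F4)** $\mathsf L\subseteq\mathsf{FO}$-uniform $\mathsf{AC}^1$, by repeated squaring of the configuration graph (see Immerman, 1999).

Facts (F2) and (F3) serve only to round square roots and exponentials correctly.

## B Theoretical Gadgets

### B.1 Address Matching

For $b\ge6$, let $\beta$ be the largest power of two with $2b\beta^2\le B$. Then $\beta\ge2$ and $\log_2\beta=\Omega(b)$. An **address** is a vector $a\in\{0,\dots,\beta-1\}^J$. We apply the standard quadratic score (see Yang et al., 2026) to each digit, using the $3J$-dimensional vectors

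$$\mathbf q(a)=(2ba_j,\,-ba_j^2,\,-b)_{j=1}^J,\qquad \mathbf k(a)=(a_j,\,1,\,a_j^2)_{j=1}^J.$$

**Lemma B.1.** *Suppose a position has query $\mathbf q(a)$, every key has the form $\mathbf k(a')$, and the set $I$ of visible positions with $a'=a$ is nonempty. Then hard attention and softmax at temperature $1$ both give weight $0$ outside $I$ and the same weight $\alpha\in[\delta,1]$ to every position in $I$.*

*Proof.* All products in the inner product are integers of magnitude at most $B$, so they are exact. Suppose the running sum is $s\le0$ before digit $j$. Adding $2ba_ja'_j$ does not saturate. Adding the two remaining, nonpositive terms gives $\max(-B,\,s-b(a_j-a'_j)^2)$. The score is therefore $0$ on $I$ and at most $-b$ elsewhere.

Since $e^{-b}<\delta/2$, the numerators of both attention types are $1$ on $I$ and $0$ elsewhere. Thus $\alpha=[1/\min(|I|,B)]$, which lies in $[\delta,1]$ because $1/B>\delta$. ∎

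### B.2 Layer Normalization

As in Chiang and Cholak (2022), we pair each value with its negative so that the mean vanishes.

**Lemma B.2.** *Let $\delta\le\varepsilon\le1$. There is an odd, sign-preserving function $g\colon\mathbb F\to\mathbb F$ with $g(\delta)\le1$ such that*

$$\nu(z,-z,0,\dots,0)=(g(z),-g(z),0,\dots,0),$$

*wherever the pair is placed in the vector.*

*Proof.* The mean is zero, so $g(z)=[z/R(z)]$, where the computed denominator $R(z)\in[\delta,B]$ is even in $z$. Hence $g$ is odd and $g(\delta)\le1$. If $0<z\le1$, the computed variance is at most $1$, so $R(z)\le[\sqrt2]<2$. If $z>1$, then $z/R(z)>1/B$. In both cases $z/R(z)>\delta/2$, and so $g(z)>0$. ∎

For a model without normalization, take $g(z)=z$.

### B.3 Scalar Operations

**Lemma B.3.** *Comparison and the rounded operations $+,-,\times,/,\sqrt{\cdot},\exp$ are in $\mathsf L$-uniform $\mathsf{AC}^0$ if $b=O(1)$. They are in $\mathsf L$-uniform $\mathsf{TC}^0$, and hence in logspace, if $b\le\operatorname{poly}(N)$.*

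*Proof.* At constant precision these are finite tables. In general, (F1) covers comparison, rational operations, and rounding of rationals. For $[\sqrt z]$, (F2) leaves two adjacent candidates, and comparing $z$ with the square of their midpoint decides between them.

The value $[e^z]$ is $0$ for $z\le-b-1$, is $1$ for $z=0$, and is $B$ for $z\ge b+1$. Otherwise (F3) puts $e^z$ at distance at least $2^{-O(b^2)}$ from every midpoint between adjacent elements of $\mathbb F$ (cf. Lefèvre et al., 1998). A Taylor polynomial with $O(b^2)$ terms therefore rounds to the same value, and (F1) evaluates it exactly. ∎

## C Proofs

### C.1 Proof of the Lower Bound

**Proof of Lemma 3.1.**

**Step 1: Signed wires.** Add to $C_N$ a vertex $\mathbf 1$ with constant value $1$. Give every existing wire sign $-1$. For each gate $v$ with threshold $\theta_v$, add $\theta_v$ wires of sign $+1$ from $\mathbf 1$ to $v$. Give each input vertex and $\mathbf 1$ a self-loop of sign $+1$.

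Let $\operatorname{val}_0(v)$ be $w_i$ at input $i$, $1$ at $\mathbf 1$, and $0$ at each gate. Writing $\omega_e$ for the sign of wire $e$, define

$$\operatorname{val}_t(v)=\mathbb 1\Bigl\{\sum_{e\colon u\to v}\omega_e\operatorname{val}_{t-1}(u)>0\Bigr\}.$$

The inputs and $\mathbf 1$ keep their values, and every gate applies its counting rule. By induction, a gate of depth $j$ is correct for all $t\ge j$. In particular, the output vertex satisfies $\operatorname{val}_{r-1}(\mathrm{out})=C_N(w)$.

**Step 2: Positions.** Each position has a level, a tail, a head, a sign, and an intended value that we call its signal.

| Level | One position for | Tail | Head | Sign | Signal |
|---|---|---|---|---|---|
| $0$ | each vertex $v$ | $(v,0)$ | $(v,0)$ | $+1$ | $\operatorname{val}_0(v)$ |
| $1\le t<r$ | each wire $e\colon u\to v$ | $(u,t-1)$ | $(v,t)$ | $\omega_e$ | $\omega_e\operatorname{val}_{t-1}(u)$ |
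| $r$ | the output | $(\mathrm{out},r-1)$ | $(\mathrm{out},r)$ | $+1$ | $\operatorname{val}_{r-1}(\mathrm{out})$ |

Order the positions by level, and within a level put positive signs first. The input vertices occupy the first $N$ positions. All others, polynomially many, are padding.

Let $I_n$ be the set of positions whose head equals the tail $(u,t)$ of position $n$. By construction:

- **(a)** $I_n$ is nonempty, lies in level $t$, and contains no position after $n$.
- **(b)** At most $\theta$ members of $I_n$ have positive sign, and they precede the others.
- **(c)** The signals in $I_n$ have positive sum exactly when $\operatorname{val}_t(u)=1$.

Number the $A=\operatorname{poly}(N)$ pairs $(v,t)$ from zero and write these numbers in base $\beta$. Tails and heads become addresses with

$$J=\lceil\log_\beta A\rceil\le\lceil\kappa\log N/b\rceil$$

digits, for a constant $\kappa$ independent of $b$ and $D$. We will need $6J+6$ coordinates. This is $12$ if $J=1$. Otherwise it is at most $9J\le18\kappa\log N/b$. So with $K=18\kappa$, condition (1) provides enough width.

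**Step 3: The layer.** A position with sign $\omega$ holds

$$\bigl(\mathbf q(\text{tail}),\ \mathbf k(\text{head}),\ p^+,\ p^-,\ x,\ \bar x,\ y,\ \bar y\bigr),\qquad p^\pm=\delta\cdot\mathbb 1\{\omega=\pm1\},$$

followed by zeros. The PE supplies the first four fields, which never change. The coordinates $\bar x$ and $\bar y$ are never read.

Let $g$ be as in Lemma B.2 and put $\gamma=g(\delta)\in[\delta,1]$. Initially $x=\gamma$ at input positions carrying a $1$, through the symbol embedding, and at the level-$0$ position of $\mathbf 1$, through the PE. All other values of $x,\bar x,y,\bar y$ start at zero.

Let $\lambda$ be the least positive integer with $\lambda\gamma>1/2$. Then $\lambda\le2^{b-1}+1\le B$ and $1/2<\lambda\gamma\le1$. The layer has the following weights.

- $W_Q$ and $W_K$ select $\mathbf q(\text{tail})$ and $\mathbf k(\text{head})$.
- $W_V$ places $(\lambda x,-\lambda x)$ in the coordinates $(y,\bar y)$.
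- $f$ places $(z,-z)$ in the coordinates $(x,\bar x)$, where
$$z=\operatorname{ReLU}(y-p^-)-\operatorname{ReLU}(y-p^+).$$

If $y\le0$, then $z=0$. Otherwise $y\ge\delta$, and $z=p^+-p^-=\delta\omega$.

By (a) and Lemma B.1, position $n$ always attends to exactly $I_n$, with a common weight $\alpha_n\in[\delta,1]$. This holds for either attention type, with or without a causal mask. Since rounding is odd, both sublayers pass vectors of the form in Lemma B.2 to $\nu$. One pass therefore performs, in fixed-point arithmetic,

$$y_n\leftarrow y_n+g\Bigl(\operatorname{sum}_{n'\in I_n}\bigl[\alpha_n[\lambda x_{n'}]\bigr]\Bigr),\qquad x_n\leftarrow x_n+\gamma\,\omega_n\,\mathbb 1\{y_n>0\}. \tag{2}$$

**Step 4: Correctness.** We prove the following invariant.

> After $t$ passes, every position of level $t$ has $x=\gamma\cdot\text{signal}$, and every position of higher level has $x=y=0$.

It holds for $t=0$. Assume it holds for some $t<r$ and consider the next pass. A position above level $t+1$ reads only zeros by (a), so (2) leaves it at zero.

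Now let $n$ have level $t+1$ and tail $(u,t)$. Put $\eta=[\alpha_n\lambda\gamma]$. Since $\delta/2<\alpha_n\lambda\gamma\le1$, we have $0<\eta\le1$. The summand for $n'$ in (2) is exactly $\eta$ times the signal of $n'$. By (b), the running sum first rises to at most $\theta\eta\le B$ and afterwards never increases. Its final value is therefore

$$\max\Bigl(-B,\ \eta\sum_{n'\in I_n}\operatorname{signal}(n')\Bigr).$$

By (c), this is positive exactly when $\operatorname{val}_t(u)=1$. Both $x_n$ and $y_n$ were zero and $g$ preserves signs, so (2) sets $x_n=\gamma\,\omega_n\operatorname{val}_t(u)$. This proves the invariant.

After $r$ passes the last position has $x=\gamma\,C_N(w)$. The output layer accepts if $x>0$.

**Step 5: Uniformity.** Every weight and embedding entry is $0$, $\pm1$, $\pm\lambda$, or $\gamma$. These numbers are logspace-computable by Lemma B.3 and (F1). To produce the PE of position $n$, a logspace machine enumerates the positions of Step 2 until it reaches the $n$th, recomputing the description of $C_N$ as needed. The address digits are blocks of bits of an $O(\log N)$-bit number. The same enumeration gives the padding length. ∎

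If a layer before the loop is required, prepend one with all weights zero.

**Larger alphabets.** Let the circuit have a one-hot input vertex $(i,\sigma)$ for each index $i$ and symbol $\sigma\in\Sigma$. Put the level-$0$ positions of these vertices in the padding, with signal $0$. Input position $i$ becomes an additional level-$0$ position with signal $1$ and with head and tail $((i,w_i),0)$. Give addresses one more digit, so that the address of $((i,\sigma),0)$ depends on $\sigma$ only through that digit. At input positions, the symbol embedding supplies the query and key entries for this digit. The proof then goes through with six more coordinates, $\beta\ge|\Sigma|$, and $\max(\theta,2)$ in (b).

### C.2 Proofs of the Upper Bounds

**Proof of Lemma 4.1.**

*Polynomial precision.* Let $P_j=z_1+\dots+z_j$ be the exact prefix sums. Put $\ell_0=0$, and for $j\ge1$ put $\ell_j=-B-P_j$ and $u_j=B-P_j$. The difference $\rho_j=s_j-P_j$ satisfies

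$$\rho_0=\ell_0,\qquad \rho_j=\max(\ell_j,\min(u_j,\rho_{j-1})).$$

Since $\min$ distributes over $\max$, induction gives

$$s_m=P_m+\max_{0\le i\le m}\min(\ell_i,u_{i+1},\dots,u_m).$$

This is in uniform $\mathsf{TC}^0$ by (F1). (The formula is a discrete form of the two-sided reflection formula of Kruk et al., 2007.)

*Constant precision.* The number $(s_j+B)/\delta$ is a counter that saturates at $0$ and at the constant $M=2B/\delta$, and that starts at $M/2$. Replace each summand $z$ by $|z|/\delta$ copies of its sign, padded with blanks to length $M/2$. The unit steps within a block share a direction, so performing them one at a time gives the same result.

Represent the counter as the number of $+$ signs in a row of $M$ cells, each holding $+$ or $-$. An arriving sign moves along the row, flips the first cell that holds the opposite sign, and disappears. If there is no such cell, it leaves the row without effect. This is exactly a saturating step. (Yang et al., 2024, illustrate the Krohn–Rhodes decomposition with a similar cascade for a small counter.)

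Each cell holds the last sign that reached it, or its initial sign if none has. It passes on an arriving sign exactly when that sign equals the one it holds. The condition "the last sign before time $j$ is $+$" is an OR, over $i<j$, of the AND asserting a $+$ at time $i$ and blanks strictly between $i$ and $j$. Hence a uniform $\mathsf{AC}^0$ circuit computes a cell's outgoing stream and final content from its incoming stream. Compose $M$ such circuits, and read $s_m$ from the $M$ final contents with a fixed table. ∎

**Proof of Lemma 4.2.** A layer consists of a constant number of stages. Each stage performs polynomially many operations in parallel, and each operation is a scalar operation, a saturating sum, or a test that a score is maximal. Lemmas B.3 and 4.1 give constant-depth circuits for the first two, and the third is an AND of comparisons. Division by $D$ and changes of precision are covered by (F1), or by logspace-computable finite tables at constant precision. No threshold gates are used at constant precision. The output layer is handled in the same way, and the embedding selects a fixed vector according to the input symbol.

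Stacking these circuits gives polynomial size and depth $O(T)$. An operation is identified by a constant number of counters, for its layer application, stage, positions, and coordinates. A logspace machine runs through the counters and prints the corresponding subcircuits and connections. It obtains the parameters and PEs from the transformer's own logspace machines and writes them into the circuit as constants. ∎

### C.3 Proof of the Uniformity Lemma

**Proof of Lemma 5.1.** Every $\mathsf{FO}$-uniform family is $\mathsf L$-uniform. Conversely, take an $\mathsf L$-uniform family of circuits of counting gates. Remove parallel wires by inserting two NOT gates on each wire. Add unused gates and renumber so that the vertices are $1,\dots,S$, with the inputs first and the output last. Here $S$ is a fixed power of $N+2$ that bounds all thresholds.

The predicates $E(u,v)$, "there is a wire from $u$ to $v$", and $H(j,v)$, "$j>\theta_v$", are decidable in logspace from $1^N$ and their arguments. By (F4), an $\mathsf{FO}$-uniform circuit of depth $O(\log N)$ computes all their values in parallel.

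Now keep the inputs fixed, start every gate at $0$, and update all gates by

$$z_t(v)=\mathbb 1\Bigl\{\sum_{u=1}^S\bigl(E(u,v)\wedge z_{t-1}(u)\bigr)+\sum_{j=1}^SH(j,v)<S\Bigr\}.$$

The second sum equals $S-\theta_v$, so this is the counting rule of $v$. When all thresholds are $1$, use $z_t(v)=\neg\bigvee_u(E(u,v)\wedge z_{t-1}(u))$ instead.

After a fixed multiple of $\lceil\log N\rceil^d$ rounds, vertex $S$ holds the output. The wiring of these rounds depends only on comparisons and successor relations among the indices $t,u,v,j$, so it is $\mathsf{FO}$-uniform. The size is polynomial, and the total depth is $O(\log N+\log^dN)=O(\log^dN)$. ∎
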